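# Stochastic Langevin Differential Inclusions with Arbitrary Continuous Tame Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin dynamics is often run on tame potentials that are continuous but not locally Lipschitz, such as $\ell^p$ losses with $p<1$. The drift then blows up along hypersurfaces that the process crosses, and it need not be locally square integrable. We prove that, for every continuous tame potential, the Langevin inclusion has a pathwise unique strong solution from every initial point outside a closed tame set of codimension at least two. If the potential is locally $\frac12$-Hölder, no initial point has to be excluded. This exponent is optimal: for every $\alpha<\frac12$ we construct a semialgebraic $\alpha$-Hölder potential on $\mathbb R^6$ for which the solution from the origin is unique in law but is not strong.

## 1. Introduction

We consider the stochastic differential inclusion
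$$dX_t\in-F(X_t)\,dt+\sqrt{2\sigma}\,dB_t, \tag{1}$$
where $\sigma>0$ and $F$ is a subdifferential of a continuous tame function $f:\mathbb R^n\to\mathbb R$. It models both Langevin sampling and the noisy training of nonsmooth models. Difonzo, Kungurtsev and Mareček (2022) obtained existence and uniqueness of a strong solution when $F$ is piecewise Lipschitz, with a $C^3$ exceptional hypersurface of positive reach.

These hypotheses force $f$ to be locally Lipschitz, and many tame objectives are not. An example is
$$f(x)=\sum_i|N_x(a_i)-b_i|^p+\sum_j|x_j|^p,\qquad 0<p<1, \tag{2}$$
where $N_x$ is a ReLU network with weights $x$. For $p\le\frac12$ its gradient is not in $L^2_{\rm loc}$. The gradient of the tame function $1/\log(e+1/|x_1|)$ is in no $L^q_{\rm loc}$ with $q>1$. We show that continuity and tameness are enough, apart from a small set of initial points, and we find the Hölder exponent at which that set disappears.

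Section 2 constructs a closed tame set $\Sigma$ of dimension at most $n-2$, away from which $f$ has a simple local form. Section 3 proves the main result, Theorem 9: the law of the solution is unique from every $x$, and the solution is strong and pathwise unique if $x\notin\Sigma$ or if $f$ is $\frac12$-Hölder near $x$. Section 4 shows, in Theorem 12, that $\frac12$ cannot be lowered. Section 5 discusses what remains open.

### 1.1 Related Work

The argument of Difonzo et al. rests on the transformation method of Leobacher and Szölgyenyi (2017). For locally Lipschitz $f$, strong well-posedness up to explosion already follows from Zvonkin (1974) and Veretennikov (1980). Recent analyses of subgradient Langevin algorithms also work with locally bounded drifts (Fruehwirth and Habring, 2024; Lytras, Makras and Sabanis, 2026).

For unbounded drifts, Krylov and Röckner (2005) treat $L^q_{\rm loc}$ with $q>\max(n,2)$. Strong solvability has since been extended to critical Lebesgue, Morrey and form-bounded classes (Röckner and Zhao, 2025; Krylov, 2026; Kinzebulatov and Madou, 2023; Luo and Zhao, 2026). These classes lie in $L^2_{\rm loc}$, so they do not contain (2) for $p\le\frac12$. Weak solutions are known for much rougher drifts, through Kato classes (Bass and Chen, 2003) or Dirichlet forms (Fukushima, Oshima and Takeda, 2011; Shin and Trutnau, 2014). The weak existence statement below belongs to that theory.

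In dimension one, our theorem follows from Nakao (1972) and Le Gall (1983). We borrow Le Gall's use of local times of interpolations between two solutions. Atar and Budhiraja (2015) treat multidimensional skew diffusions across a hyperplane and point out the difficulty of curved interfaces, which is also the main difficulty here. We also use the averaging over scales of Yamada and Watanabe (1971), and logarithmic functionals as in Crippa and De Lellis (2008) and Champagnat and Jabin (2018).

Additive-noise equations with a unique law and no strong solution were constructed by Hess-Childs and Rowan (2026) and by Luo and Zhao (2026). Their drifts are time-dependent and divergence-free, whereas ours is an autonomous semialgebraic gradient. Like Luo and Zhao, we exploit a positive Lyapunov exponent acting over infinitely many scales. Its source here is the instability of isotropic potential flows in dimension greater than four (Le Jan, 1985).

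## 2. Tame potentials and the exceptional set

Fix an o-minimal structure on the real field. *Tame* means definable in this structure, and $f:\mathbb R^n\to\mathbb R$ is always continuous and tame. We use the monotonicity theorem, $C^k$ cell decomposition and uniform finiteness (van den Dries, 1998), together with two further facts.

**(T1)** On every line, $f$ is $C^1$ and monotone on each of a uniformly bounded number of intervals. Hence $f\in W^{1,1}_{\rm loc}$. If $f$ is bounded, then $\int_{\mathbb R}|\partial_if|\,dx_i\le C$, uniformly in the other variables.

**(T2)** A tame set of dimension less than $n$ is contained in finitely many graphs of Lipschitz functions, each in its own orthonormal coordinates. This follows from the L-regular decomposition (Kurdyka and Parusiński, 2006).

A property holds for *generic* $y$ if it fails only on a tame set of lower dimension.

**Lemma 1.** *Let $O\subset\mathbb R^{n-1}$ be open and tame, let $H:O\times(0,1)\to\mathbb R$ be tame, and let $k\in\mathbb N$. For generic $y_0$ there is a box $K\times(0,\rho]$, with $K$ a closed cube centered at $y_0$, on which the following hold.*

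*(i) $H$ is $C^k$ and has constant sign ($+$, $-$ or $0$).*

*(ii) If $H(y,0+)$ is finite for generic $y$, then $\partial_y^\alpha H$ extends continuously to $r=0$ for $|\alpha|\le k$.*

*Proof.* For (i), take a cell decomposition adapted to $H$ and its sign. Over each open cell of $O$, use the band immediately above $r=0$.

For (ii), the function $H(\cdot,0+)$ is generically $C^k$, so we may subtract it and assume it is zero. Apply (i) to $|H|-1/j$ for $j\in\mathbb N$. This shows that $H\to0$ at $(y_0,0)$ for almost every $y_0$. The remaining points form a tame null set, which has lower dimension.

By monotonicity, $\partial_{y_i}H(y,0+)$ exists in $[-\infty,\infty]$ for generic $y$. If it were nonzero on a set of full dimension, (i) would give $c>0$ and a box on which $\partial_{y_i}H>c$ throughout, or $\partial_{y_i}H<-c$ throughout. Integration in $y_i$ would contradict $H(\cdot,0+)=0$. So the argument can be repeated with $\partial_{y_i}H$ in place of $H$. ∎

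**Proposition 2.** *There is a closed tame set $\Sigma$ with $\dim\Sigma\le n-2$, empty if $n=1$, with the following property. If $x_0\notin\Sigma$, then either $f$ is $C^2$ near $x_0$, or there are $C^4$ coordinates $(y,r)\in\mathbb R^{n-1}\times\mathbb R$ centered at $x_0$, with $|\nabla r|=1$ and $\nabla r\cdot\nabla y_j=0$, in which (a) and (b) hold near the origin.*

*(a) The function $f$ is $C^4$ off $\{r=0\}$. For $|\alpha|\le3$, the derivative $\partial_y^\alpha f$ is continuous and $|\partial_r\partial_y^\alpha f|\le g(|r|)$, where $g\ge1$ is continuous, nonincreasing and integrable. In particular $rg(r)\to0$.*

*(b) For $r>0$ put*
$$\vec\omega=\big(f(y,r)-f(y,-r),\ r\partial_r[f(y,r)],\ r\partial_r[f(y,-r)],\ r\big),\qquad\omega=|\vec\omega|.$$
*Then $\partial_r\omega>0$. As $(y,r)\to(0,0+)$, the vector $\vec\omega/\omega$ has a limit $v$, and $\min(1,r\partial_r\omega/\omega)$ has a limit $\mu_0$.*

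*Proof.* Take a $C^{n+5}$ cell decomposition on whose open cells $f$ is $C^2$. Parametrize each $(n-1)$-cell as a graph $\xi(y)$, with unit normal $\nu(y)$, and use the coordinates $x=\xi(y)+r\nu(y)$.

Apply Lemma 1 on both sides of $r=0$. Near a generic $y_0$, and for $|\alpha|\le n+2$, the function $\partial_y^\alpha f$ is continuous, and is monotone in $r$ on each side. The embedding $W^{n-1,1}(K)\subset L^\infty(K)$ gives
$$\max_{y\in K,\,|\alpha|\le3,\,\pm}|\partial_r\partial_y^\alpha f(y,\pm r)|\le C\sum_{|\alpha|\le n+2,\,\pm}\int_K|\partial_r\partial_y^\alpha f(y,\pm r)|\,dy .$$
The right side is integrable in $r$. The left side is tame, hence continuous and monotone for small $r$. This proves (a).

We have $\omega>0$ and $\omega(y,0+)=0$. Thus (b) follows from Lemma 1 applied to $\partial_r\omega$, $\vec\omega/\omega$ and $\min(1,r\partial_r\omega/\omega)$. Let $\Sigma$ be the closure of the union of the nongeneric points and the cells of dimension at most $n-2$. ∎

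**Lemma 3.** *There is a closed tame set $\Theta$ of dimension less than $n$, off which $f$ is $C^3$, with the following property. If $f$ is $\frac12$-Hölder near $x_0\in\Theta$, then near $x_0$*
$$|\nabla f|\le Cd^{-1/2},\qquad|\nabla^2f|\le Cd^{-3/2},\qquad d=\operatorname{dist}(\cdot,\Theta).$$

*Proof.* Fix finitely many unit vectors $e$ such that the derivatives $\partial_e^2f$ determine the Hessian. Choose $\Theta$ so that each $\partial_e^3f$ has locally constant sign off $\Theta$.

For $|t|<d=d(x)$, the function $\varphi(t)=f(x+te)$ has monotone second derivative. On one half of this interval, $\varphi''$ therefore has constant sign and $|\varphi''|\ge|\varphi''(0)|$. A second difference on that half gives $d^2|\varphi''(0)|\le C\operatorname{osc}\varphi\le Cd^{1/2}$. The gradient bound follows from Taylor's formula on $B(x,d/2)$. ∎

## 3. Existence and Uniqueness of Strong Solutions

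Our only assumption on $F$ is
$$F(x)=\{\nabla f(x)\}\quad\text{outside a tame set of dimension less than }n. \tag{3}$$
It holds for the Clarke and limiting subdifferentials, and for tame conservative fields (Bolte and Pauwels, 2021). Elsewhere $F$ may be empty or unbounded.

A *solution* from $x$ is a continuous adapted process, on a filtered space with a Brownian motion $B$, such that
$$X_t=x-\int_0^tv_u\,du+\sqrt{2\sigma}B_t$$
up to its explosion time. Here $v$ is progressive and locally integrable in time, and $v_t\in F(X_t)$ for almost every $t$. The solution is *strong* if it is adapted to the completed filtration of $B$. We impose no other condition on solutions.

Replacing $f$ by $f(\sqrt\sigma\,\cdot)/\sigma$, we may take $\sigma=1$. By the occupation time formula, a solution spends zero time on any $C^2$ hypersurface, and hence in any tame set of dimension less than $n$. So (1) is equivalent to
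$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t. \tag{4}$$
Write $L=\Delta-\nabla f\cdot\nabla$. **In Sections 3.1–3.4, $f$ is bounded.**

### 3.1 The symmetric diffusion

The form $\int|\nabla u|^2e^{-f}$ on $L^2(e^{-f}dx)$ generates a conservative Feller diffusion, which we call the *symmetric diffusion*. Its transition density satisfies
$$p_t(x,x')\le Ct^{-n/2}e^{-|x-x'|^2/(Ct)}, \tag{5}$$
and is uniformly Hölder continuous for $t$ bounded away from zero. The constants depend only on $n$ and $\|f\|_\infty$ (Aronson, 1967; Saloff-Coste, 1992). Tame sets of dimension at most $n-2$ have zero capacity. Since there is a transition density, they are not visited at positive times, whatever the starting point (Fukushima et al., 2011, Sections 4.1–4.2).

If $\psi\ge0$ is supported in a bi-Lipschitz chart $(y,s)\in\mathbb R^{n-1}\times\mathbb R$, integrating (5) gives
$$\mathbb E\int_0^T\psi(X_t)\,dt\le C\sqrt T\,\sup_y\int\psi(y,s)\,ds. \tag{6}$$

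**Lemma 4.** *The symmetric diffusion solves (4) from every point.*

*Proof.* Let $X^k$ solve (4) for mollifications $f_k$ of $f$. The forms converge and the kernel estimates are uniform, so $X^k$ converges in law to the symmetric diffusion.

By (T1) and (6), the drifts integrated over $[0,t_0]$ have expected size at most $C\sqrt{t_0}$. On $[t_0,t]$ the densities are dominated by a fixed Gaussian weight. In $L^1$ of that weight, $\nabla f_k\to\nabla f$ and bounded continuous functions are dense. Hence the drift integrals converge jointly with $(X^k,B)$. ∎

### 3.2 A local criterion for uniqueness

A *pair from $x$* consists of two solutions $X,X'$ from $x$, with the same filtration and Brownian motion, such that $X$ is Markov with kernel $p$ in that filtration. We call $x$ *good* if, for every pair from $x$, the two paths agree on some nontrivial initial interval with positive probability.

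**Lemma 5.** *Suppose all points outside $\Sigma$ are good. Then strong existence and pathwise uniqueness hold from every good point, and uniqueness in law holds from every point.*

*Proof.* Take a pair from a good point and let $S=\inf\{t:X_t\ne X'_t\}$. On $\{S<\infty\}$ the point $X_S=X'_S$ is good, since $X$ avoids $\Sigma$ at positive times. By the strong Markov property, conditionally on $\{S<\infty\}$ and $X_S$, the shifted processes form a pair from $X_S$. This pair separates immediately with probability one, which is impossible. So $S=\infty$ almost surely.

Now let $X'$ be any solution from a good point. Couple it with the symmetric diffusion $X$ so that they share $B$ and are conditionally independent given $B$ (Yamada and Watanabe, 1971). The conditional law of $X'|_{[0,t]}$ given $(X,B)$ depends only on $B|_{[0,t]}$, which by (4) is a function of $X|_{[0,t]}$. Thus $X$ stays Markov in the joint filtration, and so $X=X'$. Conditional independence forces both to equal one adapted functional of $B$, which does not depend on the choice of $X'$.

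Finally, let $X'$ start anywhere. For almost every $t$ we have $\mathbb P(X'_t\in\Sigma)=0$, so after time $t$ the process evolves as the symmetric diffusion. Let $t\downarrow0$ and use the Feller property. ∎

Let $\tau_0$ be the first time that either member of a pair leaves a fixed small neighborhood of the initial point. To show that the point is good, it suffices to prove
$$\mathbb P\big(X\not\equiv X'\text{ on }[0,T\wedge\tau_0]\big)\le C\sqrt T,\qquad T\le1. \tag{7}$$
For an Itô process $H$ we write $dH=\mathcal LH\,dt+\mathcal SH\,dB$.

**Lemma 6.** *Suppose that for each small $\delta>0$ there is an Itô process $V\ge\max(\delta,c|X-X'|)$ on $[0,\tau_0]$ with $V_0\le2\delta$ and*
$$\mathbb E\int_0^{T\wedge\tau_0}\frac{(\mathcal LV)^+}{V}\,dt\le C\sqrt T\log\frac1\delta .$$
*Then (7) holds.*

*Proof.* For a stopping time $\tau\le T\wedge\tau_0$, Itô's formula gives $\mathbb E\log(V_\tau/\delta)\le\log2+C\sqrt T\log(1/\delta)$. Divide by $\log(1/\delta)$. Fatou's lemma yields $\mathbb P(X_\tau\ne X'_\tau)\le C\sqrt T$. Stop when $|X-X'|$ first reaches $a$, and let $a\downarrow0$. ∎

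### 3.3 Crossing a singular hypersurface

**Proposition 7.** *Every $x_0\notin\Sigma$ is good.*

*Proof.* If $f$ is $C^2$ near $x_0$, use Gronwall's lemma. Otherwise use the coordinates of Proposition 2. We first remove the unbounded drift, and then treat the cases $\mu_0>0$ and $\mu_0=0$ separately.

**Change of variables.** Put
$$\bar f=f(y,r)-f(y,0),\qquad s=\int_0^re^{\bar f(y,u)}\,du .$$
Then $(y,s)$ is a $C^1$ chart and $s/r\to1$ at the origin. With $a^{ij}=\nabla y_i\cdot\nabla y_j$ and summation over repeated indices,
$$\nabla s=e^{\bar f}\nabla r+s_{y_j}\nabla y_j,\qquad Ly_j=\Delta y_j-a^{ij}f_{y_i},$$
$$Ls=e^{\bar f}\Delta r+a^{ij}s_{y_iy_j}+s_{y_j}Ly_j .$$

Itô's formula applies to $s$ along any solution. To see this, replace $\bar f$ by $\int_0^r\vartheta(u/\eta)\partial_rf(y,u)\,du$, where $\vartheta$ is smooth, vanishes near $0$, and equals $1$ outside $[-1,1]$. The extra drift is at most $C|\nabla f|1_{\{|r|\le\eta\}}$, whose time integral tends to zero with $\eta$. All other terms converge uniformly.

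From now on we regard $\bar f$ and the coefficients as functions of $(y,s)$. Since $|s_y|\le C|r|$ and $rg(r)$ is bounded, they are Lipschitz in $y$. Their $s$-derivatives are $O(g(|s|))$, after replacing $g$ by $g(\cdot/2)$.

Work in the box $|y|,|s|<\rho$. Constants do not depend on $\rho$ until we fix it. Let $G(s)=\int_0^sg(|u|)\,du$ and $\varepsilon=2G(\rho)$, so that $\varepsilon\to0$ with $\rho$. For a pair with coordinates $(y,s)$ and $(y',s')$, set
$$Y=y-y',\qquad Z=s-s',\qquad R=|s|+|s'|,$$
$$\gamma=|G(s)-G(s')|,\qquad\Lambda=|\bar f(y,s)-\bar f(y,s')|.$$
Concavity of $G$ on $[0,\rho]$ and the formulas above give
$$\begin{gathered}
|Z|\le\gamma\le\varepsilon|Z|/R,\qquad\Lambda\le C\gamma,\qquad1\le|\mathcal Ss|\le C,\qquad|\mathcal Ls|\le C,\\
|\mathcal SY|\le C(|Y|+|Z|),\qquad|\mathcal LY|+|\mathcal LZ|\le C(|Y|+\gamma),\\
c\Lambda-C(|Y|+|Z|)\le|\mathcal SZ|\le C(\Lambda+|Y|+|Z|).
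\end{gathered}\tag{8}$$
Since $ss'\ne0$ at almost all times, mollification justifies Itô's formula for $C^{1,1}$ functions that are $C^2$ where $ss'\ne0$.

**An auxiliary difference.** Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=\operatorname{sgn}s-G(s)/\varepsilon$. Then $|s|/2\le\Psi'(s)\le|s|$. Put $U=\Psi(s)-\Psi(s')$. Itô's formula and (8) give
$$\begin{gathered}
|Z|R/8\le|U|\le|Z|R,\qquad|\mathcal SU|\le C(|Z|+|s||Y|),\\
\mathcal LU=\operatorname{sgn}(U)\,|\mathcal Ss|^2\Big(1_{\{ss'<0\}}-\frac\gamma{2\varepsilon}\Big)+O(|Y|+\gamma).
\end{gathered}\tag{9}$$
Here $\mathcal SU=(\Psi'(s)-\Psi'(s'))\mathcal Ss'+\Psi'(s)\mathcal SZ$. If $ss'>0$, the first term has norm at least $|Z|/2$, and the second at most $C(\varepsilon|Z|+|Y|)$. If $ss'<0$, then $Z^2\le8|U|$. So for small $\varepsilon$,
$$Z^2\le C\big(|\mathcal SU|^2+|Y|^2+|U|1_{\{ss'<0\}}\big). \tag{10}$$

**A smoothed distance.** For real Itô processes $H_1,H_2$ and $Q=(H_1^2+H_2^2+\eta^2)^{1/2}$, positivity of the Hessian gives
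$$\mathcal LQ\le\frac{H_1}Q\mathcal LH_1+|\mathcal LH_2|+\frac{H_2^2+\eta^2}{Q^3}|\mathcal SH_1|^2+\frac{|\mathcal SH_2|^2}Q. \tag{11}$$
Suppose $|Y|\le D\le C$ and $|\mathcal L(Ds)|+|\mathcal S(Ds)|\le C(D+|Z|)$. Take $Q=(Z^2+D^2s^2+\eta^2)^{1/2}$ with $0<\eta\le1$. Using (8), $|s|\gamma\le|Z|$ and $D^2/Q\le CD/(|s|+\eta)$, we obtain
$$\mathcal LQ\le C\Big(\gamma+\frac D{|s|+\eta}+\frac{\eta^2\Lambda^2}{Q^3}\Big). \tag{12}$$

**Case $\mu_0>0$.** Put $\mu=\mu_0/2$. On a small box $r\partial_r\omega\ge\mu\omega$, so $\omega\le Cr^\mu$ and $\Lambda\le C|Z|^\mu$. Choose
$$D=(|Y|^2+U^2+\delta^2)^{1/2},\qquad\eta=\delta^{1/\mu},\qquad V=D+Q.$$
Since $Z^2/D\le8|Z|/R$, (8) and (9) give $|\mathcal LD|\le C(D+|Z|/R)$ and $|\mathcal SD|\le C(D+|Z|)$. Thus (12) applies. Moreover,
$$\frac{|Z|}R\le\frac{2Q}{|s|+\eta},\qquad\frac{\eta^2\Lambda^2}{Q^3}\le\frac{C\eta^2|Z|^{\mu}}{Q^3}\,\frac{|Z|}R\le\frac{C\eta^\mu}{|s|+\eta}.$$
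Hence $\mathcal LV\le CV/(|s|+\eta)$. Now (6) and Lemma 6 give (7).

**Case $\mu_0=0$.** Here the upper bound on $\Lambda$ is too weak for the preceding argument. We also use a matching lower bound, which limits the time that the solutions can stay apart in the normal direction.

On a small box $r\partial_r\omega\le\omega/20$. Hence $\omega\ge cr^{1/20}$, $\omega(y,2r)\le2\omega(y,r)$, and $v_4=0$. Integrating $|\partial_s\bar f|\le C\omega(y,|s|)/|s|$, and using the first entry of $\vec\omega$ to change sides, we get
$$\Lambda^2\le C\omega(y,R)^2\,k(s/Z),\qquad k(\theta)=1_{[0,1]}(\theta)+\log^2\Big|\frac\theta{\theta-1}\Big|. \tag{13}$$
The function $k$ is integrable and is $O(\theta^{-2})$ at infinity.

As $(y,z)\to(0,0+)$, we have $\omega(y,\theta z)/\omega(y,z)\to1$ locally uniformly in $\theta>0$. Therefore, locally uniformly in $\theta\in(0,1)$,
$$\frac{\bar f(y,\theta z)-\bar f(y,(\theta-1)z)}{\omega(y,z)}\longrightarrow v_1+v_2\log\theta-v_3\log(1-\theta).$$
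The limit is analytic and not identically zero. Choose a nondegenerate compact interval $I\subset(0,1)$ such that it has no zero in $I\cup(1-I)$. On all sufficiently small boxes,
$$\Lambda\ge c\,\omega(y,|Z|)\quad\text{whenever }s/Z\in I. \tag{14}$$

For small $\delta$ put $w=\omega(y,\delta)$. By Proposition 2(a),
$$\delta^{1/10}\le w\le1,\qquad|\nabla_yw|\le C,\qquad|\nabla_y^2w|\le C/w .$$
Let $\tau$ be the minimum of $T\wedge\tau_0$ and the first time that
$$|Y|=\delta,\qquad\text{or}\qquad|U|=\delta,\qquad\text{or}\qquad|Z|=w\sqrt\delta .$$
All time integrals below are over $[0,\tau]$. Define
$$J=\mathbb E\int\big(\gamma+1_{\{ss'<0\}}\big)\,dt,\qquad A=\mathbb E\,\frac{|Z_\tau|}{w_\tau}.$$
Note that $\mathbb E[Z_\tau^2/w_\tau^2]\le\sqrt\delta A$. Steps 1 and 2 bound $J$ in terms of $A$, and Steps 3 and 4 bound $A$ in terms of $J$.

*Step 1.* Apply (11) to $W=(U^2+\delta^2s^4+\eta^2)^{1/2}$. By (9), $s^2|\mathcal SU|^2\le CW^2$ and $|\mathcal SU|^2\le CW$. So
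$$\mathcal LW\le\frac UW\mathcal LU+C\delta+C\frac{\eta^2}{W^2}.$$
Let $\eta\downarrow0$ by dominated convergence. In the limit, $(1-|U|/W)\gamma/\varepsilon\le\delta s^2|Z|/(WR)\le8\delta$. Thus (9) yields
$$\mathbb E|U_\tau|+\Big(\frac1{2\varepsilon}-C\Big)\mathbb E\int\gamma\,dt\le C\,\mathbb E\int1_{\{ss'<0\}}\,dt+C\delta T .$$

Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi''\ge1_{[0,1]}-C1_I$. For this, let $\chi''$ be the difference of two nonnegative bumps of equal mass, both symmetric about the midpoint of $I$, with the second supported in $I$. The function $\Gamma=Z^2\chi(s/Z)$ is smooth off the origin and homogeneous of degree two. It satisfies
$$\mathcal L\Gamma=\tfrac12\chi''(s/Z)|\mathcal Ss|^2+O(\gamma+\delta).$$
Consequently,
$$\mathbb E\int1_{\{ss'<0\}}\,dt\le C\Big(\mathbb E\int\big(1_{\{s/Z\in I\}}+\gamma\big)\,dt+\sqrt\delta A+\delta T\Big).$$
We now fix $\rho$ so small that the terms in $\gamma$ can be absorbed. This gives
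$$\mathbb E|U_\tau|+J\le C\Big(\mathbb E\int1_{\{s/Z\in I\}}\,dt+\sqrt\delta A+\delta T\Big).$$

*Step 2.* If $s/Z\in I$ and $|s|>\delta$, then $|Z|>\delta$, and (8) and (14) give $|\mathcal SZ|\ge cw$. By (6), the expected time in $\{|s|\le\delta\}$ is at most $C\delta\sqrt T$. Also, since $|Z|\le\min(\gamma,w\sqrt\delta)$,
$$\mathcal L(Z^2/w^2)=|\mathcal SZ|^2/w^2+O\big(\sqrt\delta\,w^{-3}(\gamma+\delta)\big).$$
The factor $\sqrt\delta\,w^{-3}$ is at most $\delta^{1/5}$. For small $\delta$, Step 1 therefore implies
$$\mathbb E|U_\tau|+J\le C\sqrt\delta A+C\delta\sqrt T+o(\delta). \tag{15}$$

*Step 3.* Put $\lambda=c_0/\delta$, with $c_0$ a small constant. We claim that
$$\mathbb E\int\frac{k(s/Z)}{|Z|}1_{\{|s|<\lambda|Z|\}}\,dt\le C\sqrt T+C(\sqrt\delta+J)\log\frac1\delta. \tag{16}$$
For $\theta\in\mathbb R$ let $\xi=s-\theta Z$. Itô's formula for $(\xi^2+\eta^2)^{1/2}$ gives
$$\mathbb E\int\frac{\eta^2\,|\mathcal Ss-\theta\mathcal SZ|^2}{(\xi^2+\eta^2)^{3/2}}\,dt\le C\sqrt T+C|\theta|(\sqrt\delta+J).$$
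Integrate against $k(\theta)\,d\theta$ over $|\theta|<\lambda$ and let $\eta\downarrow0$. On $\{|s|<\lambda|Z|\}$, the $\theta$-integral tends to
$$2|Z|^{-1}k(s/Z)\,|\mathcal Ss-(s/Z)\mathcal SZ|^2 .$$
On this set $|s/Z||\mathcal SZ|\le C(c_0+\varepsilon)$, with the constant of (8), and we may assume that this is at most $\frac12$. Fatou's lemma proves (16).

*Step 4.* For $u\ge0$, let $Q_u$ be the function in (12) with $D=\delta$ and $\eta=\eta_u=\delta^3e^{-u}$. We bound the last term of (12) in three regions.

- If $|s|\ge\lambda|Z|$, then $\Lambda\le C\delta$, and the term is at most $C\delta/(|s|+\eta_u)$.
- If $R\ge\delta$, then $\Lambda\le C|Z|/\delta$, and the term is at most $C\eta_u/\delta^2\le C\delta$.
- Otherwise (13) gives $\Lambda^2\le Cw^2k(s/Z)$.

Take a smooth probability density $\varphi$ supported in $(0,1)$, and set
$$b(y,u)=\frac{\sqrt\delta}{w^2}\,\varphi\Big(\frac{u\sqrt\delta}w\Big),\qquad V=\int_0^\infty b(y,u)\,Q_u\,du .$$
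We have
$$\int b\,du=\frac1w,\qquad\int ub\,du\le\frac1{\sqrt\delta},\qquad\int\big(|\nabla_yb|+|\nabla^2_yb|\big)\,du\le\frac C{w^3}.$$
In particular $V\ge|Z|/w$ and $V_0\le\delta^2$. Since $Q_u+|\mathcal SQ_u|\le C(\gamma+\delta)$ and $\int\eta_u^2Q_u^{-3}\,du\le1/|Z|$,
$$\mathcal LV\le C\delta\int\frac{b(y,u)}{|s|+\eta_u}\,du+C\sqrt\delta\,\frac{k(s/Z)}{|Z|}1_{\{|s|<\lambda|Z|\}}+Cw^{-3}(\gamma+\delta).$$
By (6), the first term has expected time integral at most
$$C\delta\sqrt T\,\sup_y\int b(y,u)\Big(u+\log\frac1\delta\Big)du\le C\sqrt{\delta T}.$$
Together with (16), this gives
$$A\le C\sqrt{\delta T}+C\delta^{-3/10}J+o(\sqrt\delta). \tag{17}$$

*Step 5.* Combining (15) and (17), and absorbing $C\delta^{1/5}J$, we obtain
$$\mathbb E|U_\tau|+J+\sqrt\delta A\le C\delta\sqrt T+o(\delta).$$
Itô's formula for $U^2$ gives $\mathbb E\int|\mathcal SU|^2dt\le\delta\,\mathbb E|U_\tau|+C\delta(J+\delta T)$. By (8) and (10),
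$$\mathbb E|Y_\tau|^2\le C\,\mathbb E\int(\delta^2+\delta\gamma+Z^2)\,dt\le C\delta^2\sqrt T+o(\delta^2).$$
Markov's inequality for the three stopping conditions now gives $\mathbb P(\tau<T\wedge\tau_0)\le C\sqrt T+o(1)$. If the paths differ somewhere on $[0,T\wedge\tau_0]$, then $\tau<T\wedge\tau_0$ for all small $\delta$. This proves (7). ∎

### 3.4 Starting in the exceptional set

**Proposition 8.** *If $f$ is $\frac12$-Hölder near $x_0$, then $x_0$ is good.*

*Proof.* We may assume that $x_0$ lies in the set $\Theta$ of Lemma 3. On $B(x_0,\rho)$, solve $\operatorname{div}(e^{-f}\nabla\Phi_i)=0$ with boundary values $x_i$. We use the $C^{1,1/2}$ estimate for divergence-form equations with $C^{1/2}$ coefficients (Gilbarg and Trudinger, 2001, Theorems 8.33–8.34). After rescaling, it gives $\Phi\in C^{1,1/2}$ and $\|\nabla\Phi-\mathrm{Id}\|_\infty\le C\sqrt\rho$. Fix $\rho$ so that $\Phi$ is bi-Lipschitz, and work in $B(x_0,\rho/4)$.

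In distributions, $\Delta\Phi_i=\nabla f\cdot\nabla\Phi_i\in L^1$. On $B(x,d/2)$, with $d=d(x)$, Lemma 3 bounds the right side by $Cd^{-1/2}$ and its $C^{1/2}$ seminorm by $Cd^{-1}$. On that ball, $\Phi$ is within $Cd^{3/2}$ of an affine map. The interior Schauder estimate gives $|\nabla^2\Phi(x)|\le Cd^{-1/2}$. Use this when $|x-x'|\le d/2$, and the Hölder bound otherwise, to get
$$|\nabla\Phi(x)-\nabla\Phi(x')|^2\le\frac{C|x-x'|^2}{d(x)+|x-x'|}.$$

By Lemma 5 and Proposition 7, both members of a pair have density $p_t$. Mollifications of $\Phi$ converge in $C^1$, and their images under $L$ tend to zero in $L^1_{\rm loc}$. Apply Itô's formula from time $t_0$ and let $t_0\downarrow0$. This shows that $Z=\Phi(X)-\Phi(X')$ satisfies
$$dZ=\sqrt2\,\big(\nabla\Phi(X)-\nabla\Phi(X')\big)\,dB .$$
For $V=(|Z|^2+\delta^2)^{1/2}$ we obtain $\mathcal LV\le CV/(d(X)+\delta)$. By (T2) and (6), the hypothesis of Lemma 6 holds. ∎

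### 3.5 The main theorem

**Theorem 9.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and definable in an o-minimal structure, and let $F$ satisfy (3). There is a closed definable set $\Sigma$ with $\dim\Sigma\le n-2$ such that the following hold.*

*(i) From every $x$, the inclusion (1) has a solution up to explosion, and its law is unique.*

*(ii) If $x\notin\Sigma$, or if $f$ is $\frac12$-Hölder near $x$, there is a strong solution from $x$, and any two solutions from $x$ with the same Brownian motion are indistinguishable.*

*(iii) If $f(x)\ge-C(1+|x|^2)$, there is no explosion.*

*Proof.* For bounded $f$, (i) and (ii) follow from Lemmas 4 and 5 and Propositions 7 and 8.

In general, apply this to the truncations $\max(-k,\min(f,k))$. Propositions 7 and 8 use only the form of the potential near the initial point, so a point as in (ii) is good for all large $k$. A solution stopped on leaving a ball where $|f|<k$ can be continued as a solution for the truncation. The stopped solutions are therefore unique and consistent, which gives (i) and (ii).

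The resulting process is the minimal diffusion of the form $\int|\nabla u|^2e^{-f}$. In (iii), the measure $e^{-f}dx$ gives $B(0,r)$ mass at most $Ce^{Cr^2}$, which implies conservativeness (Sturm, 1994, Theorem 4). This excludes explosion from almost every point, and then from every point because the law at positive times is absolutely continuous. ∎

**Example.** The potential (2) is nonnegative and definable in the real exponential field. For $p\ge\frac12$, it has a unique global strong solution from every initial weight vector. For every $p>0$, the same holds outside a set of codimension at least two.

## 4. A Semialgebraic Potential without a Strong Solution

Let $n=6$ and fix an integer $m\ge1$. Choose pairwise nonparallel unit vectors $e_1,e_2,\dots$ that are equidistributed on $S^5$. Put $P(u)=(1-u^2)_+^6$ and
$$f(x)=\kappa|x|^m\sum_{i=1}^MP'(\phi_i(x)),\qquad\phi_i(x)=\frac{e_i\cdot x}{|x|^{2m+1}},\qquad\kappa=\sqrt{K/M}, \tag{18}$$
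with $f(0)=0$. The constants $K$ and $M$ are chosen below.

This function is bounded, semialgebraic, and $C^4$ off the origin. It is Lipschitz for $|x|\ge1$. For $|x|\le1$ we have $|f|\le C|x|^m$ and $|\nabla f|\le C|x|^{-m-1}$. Interpolating these two bounds shows that $f$ is Hölder with exponent $m/(2m+1)$.

Near the origin, $f$ consists of $M$ thin walls. We show that they push two nearby solutions apart at every scale.

### 4.1 The averaged two-point motion

Let $\langle\cdot\rangle_x$ denote the average over unit vectors $e\perp x$. Let $c_*$ be the density at zero of one coordinate of a uniform point of $S^5$. With $\partial_e$ acting on $z$, define
$$\mathcal AV(x,z)=\Delta_xV+\frac{Kc_*\|P''\|_2^2}{|x|^2}\,\big\langle(e\cdot z)^2\partial_e^2V\big\rangle_x .$$
Split $z=z^\perp+z^\parallel$ relative to $x$. For $0<a<1$ put
$$|z|_x^2=|z^\perp|^2+a^2|z^\parallel|^2,\qquad V(x,z)=|x|^N|z|_x^{-1/4},\qquad N=\frac{2m+9}4 .$$

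**Lemma 10.** *One can choose $a$ and $K$ so that $\mathcal AV\le-V/|x|^2$ for $x,z\ne0$.*

*Proof.* Let $\beta=|z^\perp|^2/|z|_x^2\in[0,1]$. We have $\langle(e\cdot z)^2\rangle_x=|z^\perp|^2/5$ and $\langle(e\cdot z)^4\rangle_x=3|z^\perp|^4/35$. Hence
$$\big\langle(e\cdot z)^2\partial_e^2V\big\rangle_x=-\frac\beta{20}\Big(1-\frac{27}{28}\beta\Big)V\le-\frac\beta{560}V .$$
The ratio $|x|^2\Delta_xV/V$ is a continuous function of the directions of $x$ and $z$. At $\beta=0$ it equals $N(N+4)-\frac54(a^{-2}-1)$. Choose $a$ to make this at most $-2$. By compactness, the ratio is at most $-1$ for $\beta\le\beta_0$, for some $\beta_0>0$. A large $K$ handles $\beta\ge\beta_0$. ∎

### 4.2 One scale

Fix these values of $a$ and $K$. The scaling $X_{R^2t}/R$ turns (18) into
$$f_h(x)=\kappa\sqrt h\,|x|^m\sum_iP'(u_i),\qquad u_i=\phi_i(x)/h,\qquad h=R^{2m}.$$
Let $X,X'$ solve (4) for $f_h$ with the same Brownian motion, where $|X_0|=1$ and $X'_0\notin\{0,X_0\}$. Neither solution hits the origin, and the drift is locally Lipschitz elsewhere. So $D=X-X'$ never vanishes. Let $\tau$ be the minimum of $1$ and the exit time of $|X|$ from $(\frac12,2)$.

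**Lemma 11.** *There are $M$, $h_0>0$ and $C$ such that, for all $h\le h_0$ and all such initial points,*
$$\mathbb E\tau\ge1/C,\qquad\mathbb EV(X_\tau,D_\tau)\le V(X_0,D_0)+Ch^{-1/4}.$$

*Proof.* Constants $C$ do not depend on $M$, while constants $C_M$ may. We always take $h$ small in terms of $M$. Cut $f_h$ off smoothly outside $\{\frac13\le|x|\le3\}$, so that it is bounded by $1$. Up to time $\tau$, $X$ is the diffusion for this cut-off potential. We use that diffusion in all occupation estimates, which makes the kernel bounds uniform.

*Step 1: occupation estimates.* Let $S_i=\{|e_i\cdot x|\le(3^{2m+1}+1)h\}$ and
$$q_0=\frac1{Mh}\sum_i1_{S_i},\qquad q_1=\frac1{\sqrt h}\sum_i1_{S_i}+\frac1h\sum_{i\ne j}1_{S_i\cap S_j}.$$
By (5), $\mathbb P(X_t\in S_i\cap S_j)\le C_M\min(1,h^2/t)$ for $i\ne j$. With (6), this gives, from every starting point,
$$\mathbb E\int_0^tq_0(X_u)\,du\le C\sqrt t,\qquad\mathbb E\int_0^1q_1(X_u)\,du\le C_M\sqrt h. \tag{19}$$
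Put $A=\int_0^\tau(q_0+C_Mq_1)(X_t)\,dt$. Khasminskii's lemma gives $\mathbb Ee^{\lambda A}\le C_\lambda$ for each fixed $\lambda$, once $h$ is small. Also $|\nabla f_h|\le C_Mq_1$ on the annulus. The integrated drift is thus small, and $\mathbb P(\tau\ge c)\ge\frac12$ for some constant $c>0$.

*Step 2: change of variables.* On the annulus define
$$\Phi(x)=x+\kappa h^{3/2}|x|^m\sum_i\frac{\nabla\phi_i}{|\nabla\phi_i|^2}P(u_i).$$
Then $|\nabla\Phi-\mathrm{Id}|\le C_M\sqrt h$. The terms of order $h^{-1/2}$ cancel in $L\Phi$, leaving
$$L\Phi=-\kappa^2|x|^{2m}\sum_i(P'P'')(u_i)\nabla\phi_i+E .$$
Each term of $E$ is a smooth function of $x$, times a power of $h$, times factors $P^{(l)}(u_i)$ with $l\le2$. It is either $O(\sqrt h)$ and supported in one wall, or $O(1)$ and supported in the intersection of two walls. Differentiation costs at most a factor $C/h$.

While $|D|\le h$, put $Z=\Phi(X)-\Phi(X')$, so that $|Z-D|\le C_M\sqrt h|D|$. The segment $[X,X']$ meets the $i$th wall only if $X\in S_i$. In that case $\nabla\phi_i=|X|^{-2m-1}e_i+O(h)$ along the segment, and $u_i$ varies by $O(|Z|/h)$. Integrating the derivatives of $\nabla\Phi$ and $L\Phi$ along the segment gives
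$$\begin{aligned}
\mathcal SZ\,(\mathcal SZ)^{\!\top}&=\frac{2K}{Mh\,|X|^{2m+2}}\sum_iP''(u_i)^2(e_i\cdot Z)^2e_ie_i^{\top}+O(q_2|Z|^2),\\
\mathcal LZ&=-\frac K{Mh\,|X|^{2m+2}}\sum_i(P'P'')'(u_i)(e_i\cdot Z)e_i+O(q_2|Z|),
\end{aligned}\tag{20}$$
where $q_2=q_0|Z|/h+C_Mq_1$ and all functions are evaluated at $X$. We also have $|\mathcal SZ|\le C_Mq_1|Z|$.

*Step 3: moments.* Let $\psi$ be smooth, equal to the identity on $(-\infty,-2]$ and constant on $[-1,\infty)$. Put $\ell=\psi(\log(|Z|/h))$, extended by that constant when $|D|\ge h$. This is a $C^2$ function of $(X,X')$ off the diagonal. By (20),
$$|\mathcal L\ell|+|\mathcal S\ell|^2\le C(q_0+C_Mq_1).$$
The exponential moments of $A$ and the exponential martingale inequality give $\mathbb E\sup_{t\le\tau}e^{2|\ell_t-\ell_0|}\le C$. Equivalently,
$$\mathbb E\sup_{t\le\tau}\Big(\frac{|D_t|\wedge h}{|D_0|\wedge h}\Big)^{\pm2}\le C. \tag{21}$$
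In particular $\mathbb EV(X_\tau,D_\tau)\le C(|D_0|\wedge h)^{-1/4}$. This settles the range $|D_0|\ge c_0h$, for any fixed $c_0>0$.

It remains to find $M,h_0,c_0$ such that $\mathbb EV(X_\tau,D_\tau)\le V(X_0,D_0)$ whenever $h\le h_0$ and $|D_0|\le c_0h$. Suppose there are none. Then there is a sequence of counterexamples with $M\to\infty$ and $|D_0|/h\to0$. We may take $h\to0$ so fast that all the quantities $C_M\sqrt h$ tend to zero.

Let $\tau'$ be the minimum of $\tau$ and the first time that $|D|=\sqrt{h|D_0|}$. By (21), $\mathbb P(\tau'<\tau)\to0$. Put $\hat Z=Z/|D_0|$. The variables $\sup_{t\le\tau'}|\hat Z_t|^{\pm1}$ are bounded in $L^2$. By (19), (20) and Aldous's criterion, the processes $(X,\hat Z)$ stopped at $\tau'$ are tight in the space of continuous paths.

*Step 4: averaging.* Let $\varphi$ be continuous and supported in $[-1,1]$, and let $H(x,z,e)$ be continuous for $x,z\ne0$. We claim that, in probability,
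$$\int_0^{\tau'}\Big[\frac1{Mh}\sum_i\varphi(u_i)H(X,\hat Z,e_i)-c_*\Big(\int\varphi\Big)|X|^{2m}\big\langle H(X,\hat Z,\cdot)\big\rangle_X\Big]dt\to0. \tag{22}$$

First let $H$ depend only on $e$. After multiplication by a continuous cutoff for the annulus, the bracket is a function $\zeta(X)$ with $|\zeta|\le C(1+q_0)$. The measures $\zeta\,dx$ have bounded variation and tend weakly to zero. Indeed, $h^{-1}\varphi(u_i)\,dx$ approaches $(\int\varphi)|x|^{2m+1}\delta_0(e_i\cdot x)\,dx$, uniformly in $e_i$, and
$$\int_{S^5}\delta_0(e\cdot x)H(e)\,de=c_*|x|^{-1}\langle H\rangle_x$$
for the uniform probability measure $de$.

Use equicontinuity of the kernels at positive times, and (19) near time zero. This gives $\sup_{x,\,t\le1}|\mathbb E_x\int_0^t\zeta(X_u)\,du|\to0$. By the Markov property,
$$\mathbb E\Big(\int_0^t\zeta(X_u)\,du\Big)^2=2\,\mathbb E\int_0^t\zeta(X_u)\,\mathbb E_{X_u}\Big[\int_0^{t-u}\zeta(X_r)\,dr\Big]du\to0 .$$
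The convergence in probability is uniform in $t$. To see this, take $\varphi,H\ge0$, so that the integral is the difference of an increasing process and a uniformly Lipschitz one.

For general $H$, freeze $(X,\hat Z)$ on a fine time grid, and approximate $H$ on compact sets by finite sums of products $H_1(x,z)H_2(e)$. Tightness and (19) control the errors. This proves (22).

*Step 5: conclusion.* Apply Itô's formula to $V(X,\hat Z)$ up to $\tau'$. The drift of $X$, the cross variations and the errors in (20) contribute $O(q_2V)$, whose expected integral tends to zero.

Apply (22) to the main terms of (20). The second one has limit zero, because $\int(P'P'')'=0$. The moment bounds of Steps 1 and 3 give uniform integrability. Therefore
$$\mathbb EV(X_{\tau'},\hat Z_{\tau'})-V(X_0,\hat Z_0)=\mathbb E\int_0^{\tau'}\mathcal AV\,dt+o(1)\le-c+o(1).$$
The last inequality uses Lemma 10, the lower bound on $\tau$, and the tightness of $\sup|\hat Z|$.

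By (21) and $|Z-D|=o(|D|)$, we may replace $\tau'$ by $\tau$ and $\hat Z$ by $D/|D_0|$ at a cost $o(1)$. Since $V$ is homogeneous in $z$, this contradicts the choice of the sequence. ∎

### 4.3 Separation from the origin

**Theorem 12.** *For every $\alpha\in(0,\frac12)$, $n\ge6$ and $\sigma>0$, there is a bounded semialgebraic $\alpha$-Hölder potential on $\mathbb R^n$ for which (1), started at the origin, fails pathwise uniqueness and has no strong solution.*

*Proof.* By scaling and adding dummy variables, we may assume $\sigma=1$ and $n=6$. Take (18) with $m/(2m+1)\ge\alpha$ and $M$ as in Lemma 11. Put $R_*=h_0^{1/(2m)}$. Start $X$ and $X'$ at $x$ and $2x$, where $0<|x|<R_*$, with the same Brownian motion.

Set $T_0=0$ and $R_j=|X_{T_j}|$. Let $T_{j+1}$ be the minimum of $T_j+R_j^2$ and the first time after $T_j$ that $|X|/R_j$ leaves $(\frac12,2)$. Let $\nu$ be the first index with $R_\nu>R_*$.

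Until then $|X|\le2R_*$. By (5), the expected total time spent in this ball is bounded. The times $T_j$ cannot accumulate, because $X$ is continuous and avoids the origin. So $\nu<\infty$ almost surely and $\mathbb ET_\nu\le C$.

The function $V$ is jointly homogeneous of degree $2+m/2$. Write $V_j=V(X_{T_j},D_{T_j})$. On $\{j<\nu\}$, scaling and Lemma 11 give
$$\mathbb E[V_{j+1}\mid\mathcal F_{T_j}]\le V_j+CR_j^2\le V_j+C\,\mathbb E[T_{j+1}-T_j\mid\mathcal F_{T_j}].$$
Summing and using Fatou's lemma, we get $\mathbb EV_\nu\le C$. Hence $\mathbb E|D_{T_\nu}|^{-1/4}\le C$. So there are $c,T>0$, independent of $x$, with
$$\mathbb P\Big(\sup_{t\le T}|X_t-X'_t|\ge c\Big)\ge\frac12. \tag{23}$$

Let $x\to0$. The triples $(X,X',B)$ are tight. By the argument of Lemma 4, any limit consists of two solutions from the origin, driven by one Brownian motion of their joint filtration. The event in (23) is closed, so (23) persists in the limit. Thus pathwise uniqueness fails.

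We finish as in Cherny (2002). By Theorem 9(i) and (4), the joint law of a solution and its Brownian motion is unique. If one solution were a functional of $B$, every solution would be that same functional, contradicting (23). ∎

## 5. Discussion

For a continuous tame potential, singular hypersurfaces never destroy strong solvability, however poor the modulus of continuity. A failure can come only from starting in a set of codimension at least two, which an initialization with a density avoids. For $n\ge6$, tameness and local $\alpha$-Hölder continuity guarantee strong solvability from all points if and only if $\alpha\ge\frac12$.

Theorem 9 also identifies every solution with the symmetric diffusion. The usual Dirichlet form theory, including reversibility of $e^{-f/\sigma}dx$, therefore applies to (1), whichever subdifferential is used.

We do not know whether a counterexample exists in dimensions two to five. We also do not know whether the set of bad initial points can have codimension exactly two, since ours has codimension six.

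## References

- D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.
- R. Atar and A. Budhiraja. On the multi-dimensional skew Brownian motion. *Stochastic Process. Appl.* 125, 2015.
- R. F. Bass and Z.-Q. Chen. Brownian motion with singular drift. *Ann. Probab.* 31, 2003.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.
- N. Champagnat and P.-E. Jabin. Strong solutions to stochastic differential equations with rough coefficients. *Ann. Probab.* 46, 2018.
- A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. *Theory Probab. Appl.* 46, 2002.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.
- F. V. Difonzo, V. Kungurtsev and J. Mareček. Stochastic Langevin differential inclusions with applications to machine learning. arXiv:2206.11533, 2022.
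- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- L. Fruehwirth and A. Habring. Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials. arXiv:2411.12051, 2024.
- M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* 2nd ed., De Gruyter, 2011.
- D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.
- E. Hess-Childs and K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883, 2026.
- D. Kinzebulatov and K. R. Madou. Strong solutions of SDEs with singular (form-bounded) drift via Röckner–Zhao approach. Preprint, 2023.
- N. V. Krylov. Stochastic Itô equations and parabolic second-order equations with singular drift. arXiv:2605.03236, 2026.
- N. V. Krylov and M. Röckner. Strong solutions of stochastic equations with singular time dependent drift. *Probab. Theory Related Fields* 131, 2005.
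- K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.
- J.-F. Le Gall. Applications du temps local aux équations différentielles stochastiques unidimensionnelles. *Séminaire de Probabilités XVII*, 1983.
- Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
- G. Leobacher and M. Szölgyenyi. A strong order 1/2 method for multidimensional SDEs with discontinuous drift. *Ann. Appl. Probab.* 27, 2017.
- D. Luo and G. Zhao. Strong solvability and its failure for critical SDEs. arXiv:2610.41128, 2026.
- I. Lytras, N. Makras and S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283, 2026.
- S. Nakao. On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations. *Osaka J. Math.* 9, 1972.
- M. Röckner and G. Zhao. SDEs with critical time dependent drifts: strong solutions. *Probab. Theory Related Fields*, 2025.
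- L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. *J. Differential Geom.* 36, 1992.
- K.-T. Sturm. Analysis on local Dirichlet spaces I. *J. Reine Angew. Math.* 456, 1994.
- A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Mat. Sb.* 111, 1980.
- T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11, 1971.
- A. K. Zvonkin. A transformation of the phase space of a diffusion process that will remove the drift. *Mat. Sb.* 93, 1974.
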